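\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}^m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}

\title[Reverse isoperimetric inequalities for $(\alpha,\beta)$-convex bodies]
{Reverse isoperimetric inequalities for $(\alpha,\beta)$-convex bodies in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize the volume among convex bodies in $\R^n$ with given perimeter and with principal radii of curvature in $[\alpha,\beta]$. For $n=2$ the minimizer is the $(\alpha,\beta)$-egg, by a theorem of Croce, Fattah and Pisante. In $\R^n$ the egg has $n-1$ analogues. We prove that, when $\beta/\alpha$ is large, each of them is the unique minimizer on its own interval of perimeters, and that the endpoints of our intervals have the right order. On one further interval none of them is a minimizer. For all $n$, all $0<\alpha<\beta$ and all perimeters, we also prove the optimal dimension-free reverse isoperimetric inequality.
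\end{abstract}

\maketitle

\section{Introduction}

Among convex bodies of given perimeter, the ball has the largest volume. Under suitable curvature bounds there is also a body of least volume, and one would like to know its shape. We consider $(\alpha,\beta)$-convex bodies, whose principal radii of curvature lie between $\alpha$ and $\beta$. In the plane the case $\alpha=0$ was solved by A.~Borisenko and K.~Drach \cite{BD2}. For $0\le\alpha<\beta$, G.~Croce, Z.~Fattah and G.~Pisante \cite{CFP} proved that the area $|K|$ and the perimeter $P(K)$ satisfy
\begin{equation}\label{planar}
|K|\ge \frac{\beta+\alpha}2\,(P(K)-2\pi\alpha)+\pi\alpha^2-(\beta-\alpha)^2\sin\frac{P(K)-2\pi\alpha}{2(\beta-\alpha)},
\end{equation}
with equality only for the $(\alpha,\beta)$-egg, which is bounded by four arcs of alternating radii $\alpha$ and $\beta$.

In $\R^n$ both one-sided problems have been solved. Let $v(K)$ and $s(K)$ be the volume and the perimeter of $K$, divided by those of the unit ball. For $\beta=\infty$, R.~Chernov, K.~Drach and K.~Tatarko \cite{CDT} showed that
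\begin{equation}\label{sausage}
(n-1)\,v(K)\ge n\alpha\, s(K)-\alpha^n,
\end{equation}
with equality for the convex hull of two balls of radius $\alpha$. For $\alpha=0$ the minimizer is the intersection of two balls of radius $\beta$. This was conjectured by Borisenko and proved by Drach and Tatarko, for $n=3$ in \cite{DT1} and recently for all $n$ in \cite{DT2}. I know of no corresponding result for $n\ge3$ and $0<\alpha<\beta<\infty$. The difficulty is seen by writing $K$ as the $\alpha$-neighbourhood of a convex set $M$. For $n=2$ the perimeter of $K$ determines that of $M$, while for $n\ge3$ it only determines a combination of intrinsic volumes of $M$.

Here we treat the two-sided problem in every dimension. Rotating the planar egg by $O(k)\times O(n-k)$ gives a body that we call a $k$-egg, $1\le k\le n-1$. Theorem \ref{main} shows that, if $\beta/\alpha$ is large, then as the perimeter grows the $1$-egg, the $2$-egg, \dots, the $(n-1)$-egg become in turn the unique minimizer. For instance, in $\R^3$ there are constants $c,C>0$ such that for $\alpha\le c\beta$ a minimizer is
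\[
\begin{array}{ll}
\text{the $1$-egg (a rounded spindle)}&\text{if } s\le c\,\alpha^{3/2}\beta^{1/2},\\[2pt]
\text{not an egg}&\text{if } C\alpha^{3/2}\beta^{1/2}\le s\le c\,\alpha^{4/3}\beta^{2/3},\\[2pt]
\text{the $2$-egg (a rounded lens)}&\text{if } s\ge C\alpha^{4/3}\beta^{2/3}.
\end{array}
\]
Thus \eqref{planar} has $n-1$ sharp analogues in $\R^n$, and yet the statement that some egg is always a minimizer is false for $n\ge3$. For arbitrary $\beta/\alpha$ we find the minimizer near both ends of the range of perimeters. We do not identify it for the remaining perimeters. Theorem \ref{free}, however, has no restrictions, and it implies
\begin{equation}\label{specht}
s(K)\le \sqrt{\mathsf S(\beta/\alpha)}\;v(K)^{\frac{n-1}n},\qquad
\mathsf S(t)=\frac{(t-1)\,t^{1/(t-1)}}{\mathrm e\log t}.
\end{equation}
The function $\mathsf S$ is Specht's ratio from the reverse arithmetic--geometric mean inequality. For each $\beta/\alpha$, the constant in \eqref{specht} is the best one that does not depend on $n$.

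The proofs in \cite{BD2,CFP} use the Pontryagin principle, and the proof in \cite{DT2} compares radial functions about the incentre. Our main tool is a calibration. We add a divergence to the integrand of $v-\mu s$, chosen so that the sum is pointwise smallest on the $k$-egg. The theorem of \cite{DT2} is used once, in Lemma \ref{middle}. The cores of the $k$-eggs are the $k$-lenses studied by S.~Artstein-Avidan and D.~Florentin \cite{AF}, and the $1$-egg is extremal in Drach's estimates for spherical shells \cite{D}. Other reverse isoperimetric problems are treated in \cite{Ball,DST,HT}.

\section{Preliminaries}

We put $m=n-1$. Integrals with no stated domain are over $\Sm$, which carries the uniform probability measure. The letters $c,C$ denote positive constants that depend only on $n$, and $f\asymp g$ means $cg\le f\le Cg$. The ball of radius $r$ about the origin is $B_r$. We refer to \cite{S} for standard facts on convex bodies.

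\subsection{Ball bodies and $(\alpha,\beta)$-convexity}

\begin{defn}
Let $0<\alpha<\beta$. A convex body $K$ is \emph{$(\alpha,\beta)$-convex} if $B_\alpha$ is a Minkowski summand of $K$ and $K$ is a summand of $B_\beta$. A \emph{ball body} is a summand of $B_1$.
\end{defn}

This agrees with the local definition in \cite{CFP}, see \cite[\S3.2]{S}. The $(\alpha,\beta)$-convex bodies are the sets $(\beta-\alpha)M+B_\alpha$, where $M$ is a ball body. Our results are invariant under scaling, so \emph{in all computations we take $\beta-\alpha=1$ and write $K=M+B_\alpha$.}

If $h$ is the support function of a ball body $M$, then $1-h$ is the support function of a ball body $M^*$, and $h\in C^{1,1}(\Sm)$. We set
\[
y=\nabla h,\qquad x=hu+y,\qquad A=A_M=\nabla^2h+h\,\Id .
\]
Here $x$ is the point of $M$ with outer normal $u$. The eigenvalues $r_1,\dots,r_m$ of $A$ are the principal radii, and they lie in $[0,1]$ almost everywhere. Let $\sigma_j$ denote the elementary symmetric functions of the eigenvalues. We have $s(K)=\int\det A_K$ and $v(K)=\int h_K\det A_K$, and along a Minkowski segment
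\begin{equation}\label{var}
\dot v=n\int \dot h_K\det A_K,\qquad \dot s=\int\dot h_K\,\sigma_{m-1}(A_K).
\end{equation}
The quantities
\[
b_j(M)=\int\sigma_j(A),\qquad w_j(M)=\int h\,\sigma_j(A)\qquad(0\le j\le m)
\]
are positive multiples of intrinsic volumes, so they are monotone under inclusion. Minkowski's formulae state that $(m-j)w_j=(j+1)b_{j+1}$ for $j<m$. Expanding $\det(\alpha\,\Id+A)$ and using these formulae, we get $s(K)=\sum_j\alpha^{m-j}b_j$ and, for all $\mu\in\R$ and $0\le k\le m$,
\begin{equation}\label{steiner}
v(K)-\mu s(K)=\sum_{j=k}^m\alpha^{m-j}\,\frac{n-(m-j)\mu/\alpha}{j+1}\,w_j-\sum_{j=0}^k\alpha^{m-j}\Big(\mu-\frac{n\alpha}{n-j}\Big)b_j .
\end{equation}

For $\rho\in[0,1]$ we always write $a=\sqrt{1-\rho^2}$. Let $\CC_\rho$ be the class of ball bodies with $|x|\le\rho$ and $|x-u|\le a$ for all $u$. Equivalently,
\begin{equation}\label{class}
|y|^2\le\min\{\rho^2-h^2,\ a^2-(1-h)^2\}.
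\end{equation}
In this class $1-a\le h\le\rho$ and $h\ge(|x|^2+\rho^2)/2$. The next lemma is a variant of the radial angle comparison in \cite{BD1}.

\begin{lemma}\label{centre}
A ball body with circumradius $\rho$ and circumcentre at the origin belongs to $\CC_\rho$.
\end{lemma}

\begin{proof}
Since $u-x\in M^*$, we have $M+u-x\subset B_1$. The origin lies in the convex hull of $M\cap\partial B_\rho$, so this set contains a point $x'$ with $\langle x',u-x\rangle\ge0$. Hence $1\ge|x'+u-x|^2\ge\rho^2+|u-x|^2$.
\end{proof}

\begin{example}[$k$-lenses and $k$-eggs]\label{eggs}
Let $1\le k\le m$ and $0<\rho<1$. Let $W$ be a $k$-dimensional subspace and let $t\in[0,\pi/2]$ be the angle between $u$ and $W$. The \emph{$k$-lens} $Z_k(\rho)\in\CC_\rho$ is the body with support function
\[
\hh(t)=\begin{cases}\rho\cos t,&\cos t\ge\rho,\\ 1-a\sin t,&\cos t\le\rho.\end{cases}
\]
Where $\cos t>\rho$, we have $|x|=\rho$ and $Ay=0$, and the radii are $\rho/\cos t$ ($k-1$ times) and $0$. Where $\cos t<\rho$, we have $|x-u|=a$ and $Ay=y$, and the radii are $1$ ($k$ times) and $1-a/\sin t\in[0,\rho^2]$. The \emph{$k$-egg} is
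\[
E_k(\rho)=(\beta-\alpha)Z_k(\rho)+B_\alpha .
\]
For $n=2$ it is the egg of \cite{CFP}. It grows strictly from $B_\alpha$ to $B_\beta$ as $\rho$ increases, and \eqref{var} holds along this family by dominated convergence. Note that $Z_k(\rho)^*=Z_{n-k}(a)$, and that $Z_k(\rho)\subset Z_{k+1}(\rho)$ for nested subspaces.

Define $\omega$ by
\begin{equation}\label{omega}
\frac1{k\omega}=\int_0^{\pi/2}\cos^{k-1}t\,\sin^{m-k}t\,dt=\int_0^\infty\frac{\tau^{m-k}\,d\tau}{(1+\tau^2)^{n/2}} .
\end{equation}
The variable $z=\cos t$ has density $k\omega z^{k-1}(1-z^2)^{(m-k-1)/2}$. For $z<\rho$ we have $\hh=\frac12(\rho^2+z^2)+O(\rho^4)$ and $1-a/\sin t=\frac12(\rho^2-z^2)+O(\rho^4)$. Rescaling $z$ by $\rho$ in this region, we see that $b_j(Z_k(\rho))$ and $w_j(Z_k(\rho))$ are analytic at $\rho=0$, and that
\begin{equation}\label{asym}
\begin{gathered}
b_j\asymp\rho^j\quad(j\le k),\qquad b_j\asymp\rho^{2j-k},\quad w_j\asymp\rho^{2j-k+2}\quad(j\ge k),\\
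b_k\sim\omega\rho^k,\qquad w_k\sim\tfrac{k+1}{k+2}\,\omega\rho^{k+2}\qquad(\rho\to0).
\end{gathered}
\end{equation}
By monotonicity the first line holds for all $\rho\in(0,1)$. Therefore
\begin{equation}\label{size}
s(E_k(\rho))\asymp(\alpha+\rho)^k(\alpha+\rho^2)^{m-k}.
\end{equation}
\end{example}

It is well known that a ball body contains the $1$-lens spanned by any two of its points (see \cite{AF}). For a diameter we need more precise information.

\begin{lemma}\label{meridian}
Let $N$ be a ball body of diameter $2r\in(0,2)$, with $\pm re\in N$ and $|e|=1$. Let $\delta=h_N-h_{Z_1(r)}$, where $Z_1(r)$ has axis $e$. Let $\theta$ be the angle between $u$ and $e$, and put $\BB=\{|\cos\theta|<r\}$ and $\bar r=\sqrt{1-r^2}$. Then $\delta\ge0$, along each meridian $\delta''+\delta\le0$ in $\BB$, and
\begin{equation}\label{band}
r\int_{\Sm\setminus\BB}\delta\ \le\ \min\Big\{1,\frac{\bar r^{\,n}}{nr}\Big\}\int_\BB\delta\,\sin^{1-m}\theta .
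\end{equation}
\end{lemma}

\begin{proof}
On a meridian $0\le h_N''+h_N\le1$. So $\delta''+\delta\le0$ in $\BB$ and $\delta''+\delta\ge0$ outside $\BB$. Outside $\BB$ we have $\delta=h_N-r|\cos\theta|\ge0$, and $\delta(\pm e)=0$ because the diameter is $2r$. Put $\theta_0=\arccos r$ and $\tilde\delta(\theta)=\delta(\theta)+\delta(\pi-\theta)$. The maximum principle on intervals shorter than $\pi$ gives $\delta\ge0$ in $\BB$. It also gives $\tilde\delta\le\tilde\delta(\theta_0)\sin\theta/\bar r$ on $[0,\theta_0]$, and the opposite inequality on $[\theta_0,\pi-\theta_0]$. Hence
\[
\int_0^{\theta_0}\tilde\delta\sin^{m-1}\theta\,d\theta\le\frac{\tilde\delta(\theta_0)}{\bar r}\int_0^{\theta_0}\sin^m\theta\,d\theta,\qquad
\int_{\theta_0}^{\pi/2}\tilde\delta\,d\theta\ge\frac{\tilde\delta(\theta_0)}{\bar r}\,r .
\]
Since $\int_0^{\theta_0}\sin^m\theta\,d\theta\le\min\{1,\bar r^{\,n}/(nr)\}$, integration over the meridians gives \eqref{band}.
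\end{proof}

\subsection{Some consequences of the divergence theorem}

Put $q=|x|^2/2$. For $M\in\CC_\rho$ the pair $(q,h)$ lies in
\[
\mathcal R_\rho=\{(q,h):\ q+\rho^2/2\le h\le\sqrt{2q}\le\rho\}.
\]
Given $C^1$ functions $\phi_0,\dots,\phi_{m-1}$ near $\mathcal R_\rho$, we set $\phi_{-1}=\phi_m=0$ and
\begin{align*}
D_j^0\phi&=j(1-h)\phi_{j-1}-(m-j)h\phi_j+(2q-h^2)\,\partial_h\phi_j&&(0\le j<m),\\
D_j^1\phi&=j(1-h)\phi_{j-1}-(m-j)h\phi_j+(2q-h^2)(\partial_h+\partial_q)\phi_{j-1}&&(0<j\le m).
\end{align*}
Write $y=|y|\xi$ with $|\xi|=1$, and use an orthonormal eigenbasis of $A$. For $I\subset\{1,\dots,m\}$ let
\[
\pi_I=\prod_{i\in I}r_i\prod_{i\notin I}(1-r_i)\ge0,\qquad \tau_I=\sum_{i\in I}\xi_i^2\in[0,1].
\]
A function that is affine in each $r_i$ is the average, with weights $\pi_I$, of its values at the vertices of $[0,1]^m$. In particular $\sigma_l(A)=\sum_I\binom{|I|}l\pi_I$.

\begin{lemma}\label{div}
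For every $M\in\CC_\rho$,
\[
\int\sum_I\pi_I\big((1-\tau_I)D^0_{|I|}\phi+\tau_ID^1_{|I|}\phi\big)=0 .
\]
(The undefined terms $D_m^0\phi$ and $D_0^1\phi$ have coefficient zero.)
\end{lemma}

\begin{proof}
Let $T_j$ be the coefficient of $t^j$ in the cofactor matrix of $\Id-A+tA$. For smooth $f$ the cofactor matrix of $\nabla^2f+f\,\Id$ is divergence free \cite{CY}. Taking $f=1-h+th$, we see that $T_j$ is divergence free if $h$ is smooth. Since $\nabla y=A-h\,\Id$ and $\nabla q=Ay$,
\[
\operatorname{div}\sum_j\phi_jT_jy=\sum_{j,i}(T_j)_{ii}\big[(r_i-h)\phi_j+(\partial_h\phi_j+r_i\,\partial_q\phi_j)\,y_i^2\big].
\]
So the right side has integral zero. This remains true for $h\in C^{1,1}$, by mollification over the rotation group. The right side is affine in each $r_i$. At the vertex $I$, the entry $(T_j)_{ii}$ is $1$ if $j=|I\setminus\{i\}|$ and $0$ otherwise. As $|y|^2=2q-h^2$, the value at this vertex is $(1-\tau_I)D^0_{|I|}\phi+\tau_ID^1_{|I|}\phi$.
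\end{proof}

\begin{lemma}\label{theta}
The functions
\[
\Theta_j(q,h)=\int_0^\infty\frac{t^{m-1-j}(1+t)^j}{(2q+2th+t^2)^{n/2}}\,dt\qquad(0\le j<m)
\]
satisfy $D^0_j\Theta=-1$ for $0\le j<m$ and $D_j^1\Theta=-1$ for $0<j<m$.
\end{lemma}

\begin{proof}
Differentiation under the integral gives $(\partial_h+\partial_q)\Theta_{j-1}=\partial_h\Theta_j$, so $D_j^1\Theta=D_j^0\Theta$. With $Z=2q+2th+t^2$ we have
\[
\frac d{dt}\,\frac{(h+t)\,t^{m-j}(1+t)^j}{Z^{n/2}}=\frac{t^{m-j}(1+t)^j}{Z^{n/2}}\Big[\frac{(m-j)h}t-\frac{j(1-h)}{1+t}+\frac{n(2q-h^2)}Z\Big].
\]
Integration over $(0,\infty)$ gives $1=-D_j^0\Theta$.
\end{proof}

\section{Main results}

We call an egg $E$ \emph{optimal} if every $(\alpha,\beta)$-convex body $K$ with $s(K)=s(E)$ satisfies
\[
v(K)\ge v(E),
\]
with equality only when $K$ is congruent to $E$. Put $s_t=\alpha^{m-t/2}\beta^{t/2}$.

\begin{theorem}\label{main}
For every $n\ge3$ there are $c,C>0$ such that the following holds for all $0<\alpha<\beta$.
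\begin{enumerate}
\item[(i)] $E_1(\rho)$ is optimal if $\rho^2\le c\alpha/\beta$, and $E_{n-1}(\rho)$ is optimal if $\rho^2\ge1-c$.
\item[(ii)] Let $\alpha\le c\beta$ and $1\le k\le n-1$. A $k$-egg $E$ is optimal whenever $s(E)\in J_k$, where
\[
J_1=(\alpha^m,\,cs_1],\qquad J_2=[Cs_{4/3},\,cs_2],\qquad J_k=[Cs_{k-1},\,cs_k]\quad(k\ge3),
\]
except that the last interval $J_{n-1}$ extends on the right up to $\beta^m$.
\item[(iii)] If $\alpha\le c\beta$ and $Cs_1\le s\le cs_{4/3}$, then no egg minimizes the volume among the $(\alpha,\beta)$-convex bodies $K$ with $s(K)=s$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{free}
Let $n\ge2$ and $0<\alpha<\beta$, and let $K\subset\R^n$ be $(\alpha,\beta)$-convex. Define $\lambda\in[0,1]$ by $s(K)/v(K)=(1-\lambda)/\alpha+\lambda/\beta$. Then
\begin{equation}\label{eqfree}
s(K)\le\alpha^{1-\lambda}\beta^{\lambda}\,v(K)^{1-2/n},
\end{equation}
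and \eqref{specht} holds. For each $\lambda_0\in(0,1)$ there are eggs in $\R^n$, $n\to\infty$, for which $\lambda\to\lambda_0$ and the ratio of the two sides of \eqref{eqfree} tends to $1$. No smaller constant makes \eqref{specht} true in all dimensions.
\end{theorem}

\begin{remark}
The intervals in (ii) and (iii) cover the whole range $(\alpha^m,\beta^m)$, apart from $n-1$ transition intervals whose endpoints have ratio $C/c$. Eggs with different $k$ are not congruent. Hence, as $\alpha/\beta\to0$, no endpoint can be improved by more than a bounded factor. The interval $J_1$ exhausts the range as $\beta\to\infty$, and $J_{n-1}$ does so as $\alpha\to0$. So \eqref{sausage} and the Euclidean inequality of \cite{DT2} are the two limiting cases of (ii).
\end{remark}

Theorem \ref{main} will follow from five lemmata. The first is part (i).

\begin{lemma}\label{ends}
There is $c_0=c_0(n)>0$ such that $E_1(\rho)$ is optimal if $\rho^2\le c_0\min\{1,\alpha\}$, and $E_m(\rho)$ is optimal if $a^2\le c_0$.
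\end{lemma}

\begin{proof}
Let $E$ be the egg and let $s(K)=s(E)$. In the first case put $(N,R,\ell)=(M,\alpha,\rho)$ and read the upper signs below. In the second put $(N,R,\ell)=(M^*,\beta,a)$ and read the lower signs. Then $h_K=R\pm h_N$, $h_E=R\pm h_{Z_1(\ell)}$ and $\ell^2\le c_0\min\{1,R\}$.

The body $N$ is neither a point nor a unit ball, so Lemma \ref{meridian} applies after a translation. By monotonicity of the perimeter $r\le\ell$. If $\delta\equiv0$, then $K$ is congruent to $E$, so assume $\delta\not\equiv0$. From $s=\int\det(R\,\Id\pm A)$ we get $|s(E)-R^m|\ge R^{m-1}b_1(Z_1(\ell))/m\ge cR^{m-1}\ell$. From $N\subset B_{2r}$ we get $|s(K)-R^m|\le|(R\pm2r)^m-R^m|$. Therefore $r\ge c\min\{\ell,R\}$.

Let $Q=mv-nRs$. Along an increasing family of ball bodies with support functions $h$, formula \eqref{var} for the bodies with support functions $R\pm h$ gives
\[
\pm\dot v=n\int\dot h\,\det(R\,\Id\pm A),\qquad \dot Q=n\int\dot h\,\Sigma(A),\qquad
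\Sigma(A)=\sum_ir_i\prod_{l\ne i}(R\pm r_l).
\]
Note that $\det(R\,\Id\pm A)\le R^m+\Sigma(A)$. We compare the increments along two paths starting at $Z_1(r)$.

The first path is $(1-t)Z_1(r)+tN$. On $\BB$ its largest radius is at least $1-t$, and the others are at most $(1-t)r^2+t$. So $\Sigma(A)\ge cR^{m-1}(1-t)^m$ there, and \eqref{band} gives $\Delta Q\ge cR^{m-1}r\int\delta>0$. It follows that $\pm\Delta v\le(1+CR/r)\Delta Q$, whence
\[
\Delta Q\ge c\min\{\ell/R,1\}\,(\pm\Delta v).
\]
The second path is $Z_1(z)$, $r\le z\le\ell$. Where $|\cos\theta|>z$ we have $A=0$ and $\dot h=|\cos\theta|$. The remaining set has measure at most $C\ell$, and on it $\dot h\le C\ell$ and $\Sigma(A)\le CR^{m-1}$. So along this path
\[
\Delta Q\le C(\ell^2/R)\,(\pm\Delta v).
\]
If $c_0$ is small, there is thus $\vartheta\in(0,1)$ with $\Delta Q>\pm\vartheta\Delta v$ on the first path and $\Delta Q\le\pm\vartheta\Delta v$ on the second. Subtracting and using $s(K)=s(E)$, we obtain $(m\mp\vartheta)(v(K)-v(E))>0$.
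\end{proof}

The next four lemmata concern sequences of parameters, and we omit the index. In the first of them we use the Main Theorem of \cite{DT2}: \emph{a ball body $M$ with $s(M)=s(Z_m(\rho))$ has $v(M)\ge v(Z_m(\rho))$, with equality only if $M$ is congruent to $Z_m(\rho)$.}

\begin{lemma}\label{middle}
If $\alpha\to0$ and $\rho\to\rho_0\in(0,1)$, then $E=E_m(\rho)$ is eventually optimal.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are bodies $K$ not congruent to $E$ with $s(K)=s(E)$ and $v(K)\le v(E)$. Apply Lemma \ref{meridian} to $N=M^*$ with a fixed axis $e$. Then $\delta\not\equiv0$. By Blaschke's selection theorem and \cite{DT2}, every limit of $N$ is congruent to $Z_1(a_0)$, where $a_0^2=1-\rho_0^2$. Hence $r\to a_0$ and $\delta\to0$ uniformly. The functions $\delta$ are bounded in $C^{1,1}$, so $\delta\to0$ in $C^1$.

The egg $E'=E_m(\bar r)$ has support function $h_K+\delta$. Put
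\[
X_1=\int_{\Sm\setminus\BB}\delta,\qquad X_2=\int_\BB\delta\,(\bar r/\sin\theta)^{m-1}.
\]
By \eqref{band}, $nr^2X_1\le\bar r^2X_2$. On the Minkowski segment from $E'$ to $K$, the product of the radii is at most $\beta^m$. On $\BB$ it is at most $\beta^{m-1}(\alpha+|\delta''+\delta|)$, since the smallest radius is at most the diagonal entry in the meridian direction. On each meridian arc in $\BB$ the function $\delta$ is nonnegative and concave, so its maximum is at most twice its mean. Moreover $\int|\delta''+\delta|\,d\theta\le2\|\delta'\|_\infty\to0$ on these arcs. Thus \eqref{var} gives
\[
v(E')-v(K)\le n\beta^mX_1+o(X_2).
\]
The function $s^{1/m}$ is concave on the segment \cite[\S7.4]{S}, so it lies below its tangent at $E'$. Therefore
\[
s(E')-s(K)\ge(1-o(1))\int\delta\,\sigma_{m-1}(A_{E'})\ge(1-o(1))(mX_1+X_2)>0 .
\]
Together these estimates yield
\begin{equation}\label{slope}
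\frac{v(E')-v(E)}{s(E')-s(E)}\le\frac{nX_1}{mX_1+X_2}+o(1)\le\frac{n\rho_0^2}{m+a_0^2}+o(1).
\end{equation}
On the other hand, by \eqref{var} and Example \ref{eggs}, the derivatives of $v(Z_m(\rho))$ and $s(Z_m(\rho))$ are $n\omega\rho^{m+1}/a$ and $m\omega\rho^{m-1}/a$. The derivatives for $E_m(\rho)$ converge to these locally uniformly as $\alpha\to0$. So the left side of \eqref{slope} tends to $n\rho_0^2/m$, a contradiction.
\end{proof}

We now construct the calibration, which is the main step.

\begin{lemma}\label{calib}
Fix $2\le k\le m$ and $\kappa\in\R$. Along a sequence $\rho\to0$, let
\[
F=\sum_{i=k}^m\gamma_iw_i-\sum_{i=0}^k\kappa_ib_i,
\]
where
\begin{equation}\label{coeff}
\gamma_k=1,\quad 0\le\gamma_i=o(\rho^{2(k-i)})\ \ (i>k),\quad \kappa_k=(\kappa+o(1))\rho^2,\quad\kappa_i=o(\rho^{k+2-i})\ \ (i<k).
\end{equation}
Put $g_\kappa(p)=p^k\big(\kappa-\frac12-\frac{kp^2}{2(k+2)}\big)$, so that $g_\kappa'(p)=kp^{k-1}\big(\kappa-\frac{1+p^2}2\big)$.
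\begin{enumerate}
\item[(a)] We have $\inf_{\CC_\rho}F\ge-\big(\omega\max_{[0,1]}g_\kappa+o(1)\big)\rho^{k+2}$.
\item[(b)] If $\kappa>1$, then eventually the minimizers of $F$ in $\CC_\rho$ are exactly the $k$-lenses $Z_k(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\gamma_j=\sum_{i\ge k}\binom ji\gamma_i$ and $\bar\kappa_j=\sum_{i\le k}\binom ji\kappa_i$. For $j<k$ we have $\bar\gamma_j=0$ and $\bar\kappa_j=o(\rho^{k+2-j})$. Next, $\bar\gamma_k=1$ and $\bar\kappa_k=(\kappa+o(1))\rho^2$. For $j>k$ we have $1\le\bar\gamma_j=o(\rho^{2(k-j)})$ and $\bar\kappa_j=O(\rho^2)$. Given a number $\Lambda$ and functions $\phi_j$, put
\[
S_j^\iota=\bar\gamma_jh-\bar\kappa_j+\Lambda+D_j^\iota\phi\qquad(\iota=0,1).
\]
By Lemma \ref{div}, for $M\in\CC_\rho$,
\begin{equation}\label{identity}
F(M)+\Lambda=\int\sum_I\pi_I\big((1-\tau_I)S^0_{|I|}+\tau_IS^1_{|I|}\big).
\end{equation}
We shall make every $S_j^\iota$ nonnegative on $\mathcal R_\rho$. We use the variables
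\[
p=\sqrt{2q}/\rho,\qquad\eta=h/\rho,\qquad H=q+\rho^2/2=\rho^2(1+p^2)/2 .
\]
On $\mathcal R_\rho$ we have $0<\eta\le p\le1$, $h\ge H$ and $H\in[1-a,\rho^2]$. The equalities $p=1$ and $h=H$ mean $|x|=\rho$ and $|x-u|=a$ respectively.

\smallskip
\emph{Step 1: parameters.} For (a), fix $\epsilon_1>0$ and let $G_0(p)=\omega(\max_{[0,1]} g_\kappa+\epsilon_1(1+p))$. For (b), let $G_0=\omega g_\kappa$. In both cases $G_0\ge0$ and $G_0'>0$ on $(0,1]$. Write $\Theta_j=\rho^{-1-j}\widehat\Theta_j$, where
\[
\widehat\Theta_j=\int_0^\infty\frac{\tau^{m-1-j}(1+\rho\tau)^j}{(p^2+2\tau\eta+\tau^2)^{n/2}}\,d\tau .
\]
This function is smooth and positive for $p>0$, $\eta\ge0$, $\rho\ge0$. By \eqref{omega}, $\widehat\Theta_{k-1}=1/(k\omega p^k)$ at $\eta=\rho=0$. We set
\[
G=\nu\zeta G_0,\qquad\Lambda=\rho^{k+2}G(1).
\]
Here $\nu\in[\frac12,2]$ will be chosen in Step 3. The cutoff $\zeta(p)$ is smooth and nondecreasing, vanishes near $0$, and equals $1$ on $[p_0,1]$, where $p_0\le\frac12$. We can fix $\varepsilon\in(0,\frac1{4m})$, independent of $\rho$, $\nu$ and $\zeta$, such that
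\begin{equation}\label{eps}
G(1)-G(p)\ge2m\varepsilon(1-p^2),\qquad\quad \widehat\Theta_j\,G'(p)/p\ge3\varepsilon\quad\text{for }p\ge\tfrac12,\ 0\le j<m .
\end{equation}
We then fix $p_0$ with $p_0(|\kappa|+1)\le\frac34\varepsilon^k$, and we fix $\zeta$. All estimates below are uniform in $\nu$.

\smallskip
\emph{Step 2: equations on the curves $h=H$ and $p=1$.} Put $Y(H)=a^2-(1-H)^2=2q-H^2$ and $f_m=0$. For $j=m,\dots,k$ we solve on $[1-a,\rho^2]$
\begin{equation}\label{odef}
Yf_{j-1}'+j(1-H)f_{j-1}=(1-H)U_j,\qquad U_j=\frac{\bar\kappa_j-\Lambda-\bar\gamma_jH+(m-j)Hf_j}{1-H}.
\end{equation}
A smooth solution is $f_{j-1}(H)=\int_0^1U_j(H_\tau)\tau^{j-1}d\tau$, where $H_\tau=1-\sqrt{a^2-\tau^2Y(H)}$. We have $H_\tau=\rho^2(1+\tau^2p^2)/2+O(\rho^4)$ and $dH_\tau/dH=\tau^2(1+O(\rho^2))$, and
\[
U_j'=\frac{\bar\kappa_j-\Lambda-\bar\gamma_j+(m-j)f_j}{(1-H)^2}+\frac{(m-j)Hf_j'}{1-H}.
\]
Downward induction now gives
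\begin{equation}\label{fbounds}
f_j\le O(\rho^2),\quad f_j'\le0\quad(j\ge k-1),\qquad\quad |f_j|+\rho^2|f_j'|=o(\rho^{2(k-j)})\quad(j\ge k),
\end{equation}
where the first estimate is an upper bound only. In particular $U_k=\kappa\rho^2-H+o(\rho^2)$ and $U_k'=-1+o(1)$. Hence
\begin{equation}\label{flimit}
\rho^{-2}f_{k-1}=\frac{g_\kappa(p)}{kp^k}+o(1)\qquad\text{in $C^1$, as a function of $p^2$.}
\end{equation}

Next put $\chi_{-1}=0$. For $j=0,\dots,k-1$ we solve on $[0,\rho]$
\begin{equation}\label{odechi}
(\rho^2-h^2)\chi_j'-(m-j)h\chi_j=V_j,\qquad V_j=\bar\kappa_j-j(1-h)\chi_{j-1}.
\end{equation}
With $l=(m-j)/2>0$ and $\eta_\tau=1-\tau(1-\eta)$, a smooth solution is
\[
\chi_j(\rho\eta)=-\frac1{\rho(1+\eta)^l}\int_0^1V_j(\rho\eta_\tau)\,\tau^{l-1}(1+\eta_\tau)^{l-1}d\tau .
\]
By induction $\chi_j(\rho\eta)=o(\rho^{k+1-j})$ in $C^2[0,1]$, as a function of $\eta$.

\smallskip
\emph{Step 3: the functions $\phi_j$.} We define
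\[
\phi_j=f_j(H)\quad(j\ge k),\qquad
\phi_j=\rho^{k+2}G(p)\Theta_j+\chi_j(h)+\rho^{k+1-j}\psi_j(p)\quad(0\le j<k).
\]
Here $\psi_j=\varepsilon^{j+1}(1-p^2)$ for $j\le k-2$, while $\psi_{k-1}$ is determined by the requirement that $\phi_{k-1}=f_{k-1}(H)$ on the curve $h=H$. On that curve $\eta=\rho(1+p^2)/2$. So \eqref{flimit} gives
\[
\psi_{k-1}=\frac{g_\kappa(p)-G(p)/\omega}{kp^k}+o(1)\qquad\text{in $C^1$, as a function of $p^2$.}
\]
In case (a) take $\nu=1$. Then eventually $\psi_{k-1}\le0$ on $[p_0,1]$. In case (b), the number $\psi_{k-1}(1)=(1-\nu)g_\kappa(1)/k+o(1)$ is affine in $\nu$, so we can choose $\nu=1+o(1)$ with $\psi_{k-1}(1)=0$. Then $\psi_{k-1}=o(1)(1-p^2)$ on $[p_0,1]$. For $p\le p_0$ we have $\eta\psi_{k-1}\le p_0(|\kappa|+1)$ in both cases. Thus eventually
\begin{equation}\label{psi}
\eta\,\psi_j\le\varepsilon^{j+1}(1-p^2)\qquad\text{on }\mathcal R_\rho,\quad0\le j<k .
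\end{equation}

\smallskip
\emph{Step 4: the indices $j\ge k$.} On $h=H$ we have $\phi_{j-1}=f_{j-1}$, and so $(\partial_h+\partial_q)\phi_{j-1}=f'_{j-1}$. By \eqref{odef} and \eqref{fbounds}, $S_j^1=0$ and $S_j^0=-Yf'_{j-1}\ge0$ on this curve. For $j>k$,
\[
\partial_hS_j^\iota=\bar\gamma_j-jf_{j-1}-(m-j)f_j-2\iota hf_{j-1}'\ge1-O(\rho^2).
\]
For $j=k$, note that $\phi=\phi_{k-1}$ satisfies $\phi=O(\rho^2)$, $\partial_h\phi=O(\rho)$, $\partial_q\phi=O(1)$, $\partial_h^2\phi=O(1)$ and $\partial_h\partial_q\phi=O(1/\rho)$. Hence
\[
\partial_hS_k^\iota=1-(m-k)f_k+O(\rho)\ge1-O(\rho).
\]
So for $j\ge k$ we have $S_j^\iota\ge0$, with strict inequality when $h>H$.

\smallskip
\emph{Step 5: the indices $j<k$.} By Lemma \ref{theta} and \eqref{odechi},
\begin{equation}\label{low}
\rho^{j-k-2}S_j^0=\rho^j\big(G(1)-G(p)\big)+j(1-h)\psi_{j-1}-(m-j)\eta\psi_j-\rho^{j-k}\chi_j'\,(1-p^2),
\end{equation}
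and $\rho^{j-k}\chi_j'=o(1)$. By \eqref{eps} and \eqref{psi}, the right side is eventually at least $\varepsilon(1-p^2)$ if $j=0$, and at least $\frac34\varepsilon^j(1-p^2)$ if $j\ge1$. For $j\ge1$ we also have
\[
\rho^{j-k-2}(S_j^1-S_j^0)=(p^2-\eta^2)\big[\widehat\Theta_{j-1}G'(p)/p-2\varepsilon^j+o(1)\big].
\]
For $p\ge\frac12$ this is nonnegative, by \eqref{eps}. For $p\le\frac12$ it is at least $-\frac12\varepsilon^j-o(1)$, while \eqref{low} is at least $\frac9{16}\varepsilon^j$. So for $j<k$ we have $S_j^\iota\ge0$, with strict inequality when $p<1$.

Now \eqref{identity} gives $F\ge-\Lambda$ on $\CC_\rho$. Since $\epsilon_1$ is arbitrary, (a) follows. In case (b), \eqref{low} vanishes at $p=1$. By Example \ref{eggs}, the only terms of \eqref{identity} with positive weight for $Z_k(\rho)$ are, almost everywhere, the $S_j^0$ with $j<k$ and $p=1$, and the $S_j^1$ with $j\ge k$ and $h=H$. These all vanish. Hence $F(Z_k(\rho))=-\Lambda$.

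\smallskip
\emph{Step 6: equality in (b).} Let $F(M)=-\Lambda$. The strict inequalities above show that almost everywhere
\begin{equation}\label{rank}
|x-u|<a\ \Longrightarrow\ \operatorname{rank}A\le k-1,\qquad |x|<\rho\ \Longrightarrow\ \operatorname{rank}(\Id-A)\le m-k .
\end{equation}
The two conclusions are incompatible. By continuity, equality therefore holds in \eqref{class} everywhere. Also, \eqref{rank} shows that $h$ is not constant.

Define $t:\Sm\to[0,\pi/2]$ by $h=\hh(t)$. Equality in \eqref{class} means that $|\nabla t|=1$ where $0<t<\pi/2$. So $t$ is $1$-Lipschitz. Following gradient lines, we see that a point with $0<t<\pi/2$ has distance $t$ from $\Omega=\{t=0\}$ and distance $\pi/2-t$ from $\Omega'=\{t=\pi/2\}$. Thus each of these nonempty sets consists exactly of the points at distance at least $\pi/2$ from the other. In other words, they generate closed convex cones that are polar to each other.

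Let $W$ and $W'$ be their linear spans. Near a relative interior point of $\Omega$, the function $t$ is the angle to $W$. There $|x-u|<a$ and $\operatorname{rank}A=\dim W-1$, so $\dim W\le k$ by \eqref{rank}. In the same way $\dim W'\le n-k$. But the cone over $\Omega'$ contains $W^\perp$. So it equals $W^\perp$, the cone over $\Omega$ is $W$, and $\dim W=k$. Hence $M=Z_k(\rho)$.
\end{proof}

To use this lemma we must show that a competitor has nearly the same circumradius as the $k$-lens.

\begin{lemma}\label{small}
Let $2\le k\le m$. Suppose that $\rho\to0$, $\alpha^2=o(\rho^3)$ and $\alpha^{k+1}=o(\rho^{2k})$. If $k<m$, suppose also that $\rho^2=o(\alpha)$. Then $E=E_k(\rho)$ is eventually optimal.
\end{lemma}

\begin{proof}
Let $s(K)=s(E)$ and $v(K)\le v(E)$. Let $r$ be the circumradius of $M$. By Lemma \ref{centre} we may assume that $M\in\CC_r$. We write $b_j,w_j$ for $b_j(M),w_j(M)$. Then $b_j\le Cr^j$ and $w_j\ge r^2b_j/2$.

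For fixed $\kappa\ge0$, take $\mu=\frac n{n-k}\big(\alpha+\frac{\kappa\rho^2}{k+1}\big)$ in \eqref{steiner}, and divide by the coefficient of $w_k$, which is $\frac{n+o(1)}{(n-k)(k+1)}\alpha^{m-k}$. Call the resulting functional $F_\kappa$. Its coefficients satisfy $\gamma_j\asymp\alpha^{k-j}$, $\kappa_k=(\kappa+o(1))\rho^2$, and $\kappa_j=O(\alpha^{k-j}(\alpha+\kappa\rho^2))$ for $j<k$. So \eqref{coeff} holds, and
\begin{equation}\label{compete}
F_\kappa(M)\le F_\kappa(Z_k(\rho)).
\end{equation}
By \eqref{asym}, the equality of the perimeters and \eqref{compete} with $\kappa=0$ give
\begin{gather}
\sum_{j=0}^m\alpha^{k-j}b_j=(\omega+o(1))\rho^k,\label{A}\\
\sum_{j\ge k}\gamma_jw_j\le\Big(\frac{k+1}{k+2}\,\omega+o(1)\Big)\rho^{k+2}+C\sum_{j<k}\alpha^{k+1-j}r^j.\label{B}
\end{gather}

We first show that $r\asymp\rho$. We have $r^2/2\le v(K)/s(K)\le v(E)/s(E)=O(\alpha+\rho^2)$. Hence, for $j<k$,
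\[
\alpha^{k-j}r^j=O(\alpha^{k-j/2}+\alpha^{k-j}\rho^j)=o(\rho^k).
\]
So the terms with $j<k$ can be dropped from \eqref{A}, and the left side of \eqref{B} is at least $cr^2\rho^k$. For $2\le j<k$ we have similarly $\alpha^{k+1-j}r^{j-2}=O(\alpha^{k-j/2}+\alpha^{k+1-j}\rho^{j-2})=o(\rho^k)$. For $j=0,1$ we have $\alpha^{k+1-j}=o(\rho^{k+2-j})$. Thus the last sum in \eqref{B} is $o(\rho^k)(\rho^2+r^2)$, and it follows that $r=O(\rho)$. By \eqref{B} again, for $j>k$,
\[
\alpha^{k-j}b_j\asymp\alpha^{-1}\gamma_{j-1}w_{j-1}=O(\rho^{k+2}/\alpha)=o(\rho^k).
\]
So \eqref{A} and \eqref{B} reduce to
\[
b_k=(\omega+o(1))\rho^k,\qquad w_k\le\Big(\frac{k+1}{k+2}\,\omega+o(1)\Big)\rho^{k+2}.
\]
In particular $r\ge c\rho$.

Next let $\ell\in(0,\infty)$ be a limit point of $\rho/r$. Lemma \ref{calib}(a), applied to $w_k-\kappa r^2b_k$ on $\CC_r$, gives
\[
\frac{k+1}{k+2}\,\ell^{k+2}-\kappa\ell^k\ge-\max_{[0,1]}g_\kappa\qquad\text{for every }\kappa .
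\]
Letting $\kappa\to\infty$ we get $\ell\le1$. For $\kappa=(1+\ell^2)/2$ the maximum is $g_\kappa(\ell)=\ell^{k+2}/(k+2)$, and the inequality becomes $\ell^2\ge(1+\ell^2)/2$. So $\ell=1$, that is, $r/\rho\to1$.

The expansions \eqref{asym} are analytic and may be differentiated. For $z$ between $r$ and $\rho$ they give
\[
\frac d{dz}F_\kappa(Z_k(z))=\omega\rho^{k+1}\big(k+1-k\kappa+o(1)\big).
\]
Take $\kappa=1+\frac1{2k}$ if $r>\rho$, and $\kappa=2$ if $r\le\rho$. Lemma \ref{calib}(b) on $\CC_r$ then shows that eventually
\[
F_\kappa(M)\ge F_\kappa(Z_k(r))\ge F_\kappa(Z_k(\rho)).
\]
By \eqref{compete} both inequalities are equalities. The second forces $r=\rho$, and the first forces $M$ to be a $k$-lens.
\end{proof}

The last lemma shows that the condition $\alpha^2=o(\rho^3)$ cannot be dropped. Below that scale, elongated bodies do better than eggs.

\begin{lemma}\label{noegg}
If $\alpha\to0$, $s/s_1\to\infty$ and $s/s_{4/3}\to0$, then eventually no egg minimizes the volume at perimeter $s$.
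\end{lemma}

\begin{proof}
Define $\rho_k$ by $s(E_k(\rho_k))=s$, and put $\rho=\rho_2$. By \eqref{size}, $\alpha=o(\rho_1^2)$, $\alpha^3=o(\rho^4)$ and $\rho^3=o(\alpha^2)$. Also $\rho_k\le\rho$ for $k\ge2$. By \eqref{steiner},
\[
\Phi(M):=\alpha^{2-m}\Big(v(K)-\frac{n\alpha}{n-2}\,s(K)\Big)=\sum_{j\ge2}d_j\alpha^{2-j}w_j-d_1\alpha^2b_1-d_0\alpha^3,
\]
where the $d_j>0$ depend only on $n$. So $\Phi(Z_k(\rho_k))\ge-C\alpha^2\rho$ for $k\ge2$. Moreover $\Phi(Z_1(\rho_1))>0$ eventually, because $v/s\ge\rho_1^2/2$ for $E_1(\rho_1)$.

Fix $T>1$. By \eqref{size}, eventually $s(E_1(T\rho))<s<s(E_2(T\rho))$. So the Minkowski segment between $Z_1(T\rho)\subset Z_2(T\rho)$ contains a ball body $M$ with $s(M+B_\alpha)=s$. By monotonicity and \eqref{asym},
\[
\Phi(M)\le O(\rho^4)-cT\alpha^2\rho=-(cT-o(1))\,\alpha^2\rho .
\]
For large $T$, the body $M+B_\alpha$ therefore has smaller volume than every egg of perimeter $s$.
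\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Lemma \ref{ends}. Together with \eqref{size}, it gives (ii) for $k=1$.

Suppose that (ii) fails for some $k\ge2$, whatever the constants. Letting $c\to0$ and $C\to\infty$, we obtain eggs $E_k(\rho)$ that are not optimal, with $\alpha\to0$. By \eqref{size}, the lower bound on $s$ gives $\alpha^2=o(\rho^3)$ if $k=2$, and $\alpha^{k+1}=o(\rho^{2k})$ if $k\ge3$. In each case the stated relation implies the other one. If $k<m$, the upper bound on $s$ gives $\rho^2=o(\alpha)$, and Lemma \ref{small} is contradicted. If $k=m$, pass to a subsequence with $\rho\to\rho_0$. This contradicts Lemma \ref{small}, \ref{middle} or \ref{ends}, according as $\rho_0=0$, $0<\rho_0<1$ or $\rho_0=1$.

Part (iii) follows from Lemma \ref{noegg} in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
By Lemma \ref{centre} we may assume that $M\in\CC_\rho$ for some $\rho\in[0,1]$. Put
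\[
\gamma=\sqrt{\alpha\beta},\qquad d=\sqrt\alpha+\sqrt\beta=\frac1{\sqrt\beta-\sqrt\alpha},\qquad h_0=\alpha+\rho^2=\beta-a^2 .
\]
We have $\alpha\le\beta-a\le h_K\le\alpha+\rho\le\beta$, so indeed $\lambda\in[0,1]$. Let $z=(h_K+\gamma)u+y$ be the point of $K+B_\gamma$ with outer normal $u$. The two bounds in \eqref{class} can be rewritten as
\[
|z|^2\le d^2h_0+2d\sqrt\alpha\,(h_K-h_0),\qquad|z|^2\le d^2h_0+2d\sqrt\beta\,(h_K-h_0).
\]
Moreover $2\sqrt\alpha\,h_K\le dh_0\le2\sqrt\beta\,h_K$, because
\[
dh_0-2\sqrt\alpha\,(\alpha+\rho)=\frac{(d\rho-\sqrt\alpha)^2}d,\qquad2\sqrt\beta\,(\beta-a)-dh_0=\frac{(da-\sqrt\beta)^2}d .
\]
Using the first bound where $h_K\ge h_0$ and the second elsewhere, we get
\begin{equation}\label{zbound}
|z|^2\le d^2\big(2h_0-h_0^2/h_K\big).
\end{equation}

Write $s=s(K)$ and $v=v(K)$. Let $\mathbb E$ be the mean with respect to the probability density $h_K\det A_K/v$. Let $t_1,\dots,t_m$ be the eigenvalues of $A_K^{-1}$, and let $t_n=1/h_K$. All of them lie in $[1/\beta,1/\alpha]$. We have $\mathbb E\,t_n=s/v$, and $\mathbb E(t_1+\dots+t_m)=ms/v$ by Minkowski's formula. By \eqref{zbound},
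\[
\mathbb E|z|^2\le d^2(2h_0-h_0^2s/v)\le d^2v/s.
\]
The concave function $\log(1+\gamma t)$ lies above its chord on $[1/\beta,1/\alpha]$, so
\[
\mathbb E\sum_{i=1}^n\log(1+\gamma t_i)\ge n\Big((1-\lambda)\log\frac d{\sqrt\alpha}+\lambda\log\frac d{\sqrt\beta}\Big).
\]
The radial projection of $\partial(K+B_\gamma)$ covers the sphere once. Therefore
\[
1=\int\frac{(h_K+\gamma)\det(A_K+\gamma\,\Id)}{|z|^n}=v\,\mathbb E\Big[|z|^{-n}\prod_{i=1}^n(1+\gamma t_i)\Big].
\]
Jensen's inequality for the logarithm and the two preceding estimates give $1\ge v\,(\alpha^{1-\lambda}\beta^\lambda v/s)^{-n/2}$, which is \eqref{eqfree}. Multiplying \eqref{eqfree} by $s/v$, we obtain
\begin{equation}\label{amgm}
\frac{s^2}{v^{2-2/n}}\le\Big(\frac{1-\lambda}\alpha+\frac\lambda\beta\Big)\alpha^{1-\lambda}\beta^\lambda .
\end{equation}
The maximum of the right side over $\lambda$ is $\mathsf S(\beta/\alpha)$, and it is attained in $(0,1)$. This proves \eqref{specht}.

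For the sharpness, fix $\lambda_0\in(0,1)$. As $h_0=\beta\rho^2+\alpha a^2$, we can choose $\rho$ with $\lambda_0=\beta\rho^2/h_0$ and $1-\lambda_0=\alpha a^2/h_0$. Consider $E=E_k(\rho)\subset\R^n$ with $k/n\to\lambda_0$. Let $(x_1(t),x_2(t))$ be the point of the planar egg $E_1(\rho)$ with normal $(\cos t,\sin t)$, and let $R(t)\in\{\alpha,\beta\}$ be its radius of curvature. Then
\[
s(E)=k\omega\int_0^{\pi/2}R\,x_1^{k-1}x_2^{m-k}\,dt,
\]
and $v(E)$ is the same expression with the extra factor $\alpha+\hh(t)$ in the integral. At $\cos t=\rho$ we have $(x_1,x_2)=(\beta\rho,\alpha a)$ and $\alpha+\hh=h_0$. There the gradient of the strictly concave function $\lambda_0\log x_1+(1-\lambda_0)\log x_2$ is $(\rho,a)/h_0$, an outer normal. So this point is its unique maximum on the arc. Laplace's method, applied to these integrals and to \eqref{omega}, gives
\[
\frac{s(E)}{v(E)}\to\frac1{h_0}=\frac{1-\lambda_0}\alpha+\frac{\lambda_0}\beta,\qquad
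v(E)^{2/n}\to\Big(\frac{\beta^2\rho^2}{\lambda_0}\Big)^{\lambda_0}\Big(\frac{\alpha^2a^2}{1-\lambda_0}\Big)^{1-\lambda_0}=h_0\,\alpha^{1-\lambda_0}\beta^{\lambda_0}.
\]
Thus $\lambda\to\lambda_0$, and \eqref{eqfree} is asymptotically an equality. Choosing $\lambda_0$ to maximize the right side of \eqref{amgm} shows that the constant in \eqref{specht} cannot be lowered.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} S. Artstein-Avidan and D. I. Florentin, \emph{An in-depth study of ball-bodies}, arXiv:2505.09200.

\bibitem{Ball} K. Ball, \emph{Volume ratios and a reverse isoperimetric inequality}, J. London Math. Soc. 44 (1991), 351--359.

\bibitem{BD1} A. Borisenko and K. Drach, \emph{Closeness to spheres of hypersurfaces with normal curvature bounded below}, Sb. Math. 204 (2013), 1565--1583.

\bibitem{BD2} A. Borisenko and K. Drach, \emph{Isoperimetric inequality for curves with curvature bounded below}, Math. Notes 95 (2014), 590--598.

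\bibitem{CY} S.-Y. Cheng and S.-T. Yau, \emph{On the regularity of the solution of the $n$-dimensional Minkowski problem}, Comm. Pure Appl. Math. 29 (1976), 495--516.

\bibitem{CDT} R. Chernov, K. Drach and K. Tatarko, \emph{A sausage body is a unique solution for a reverse isoperimetric problem}, Adv. Math. 353 (2019), 431--445.

\bibitem{CFP} G. Croce, Z. Fattah and G. Pisante, \emph{A reverse isoperimetric inequality for planar $(\alpha,\beta)$-convex bodies}, arXiv:2107.14455.

\bibitem{D} K. Drach, \emph{Some sharp estimates for convex hypersurfaces of pinched normal curvature}, arXiv:1402.2685.

\bibitem{DST} K. Drach, G. Solanes and K. Tatarko, \emph{A reverse isoperimetric inequality in three-dimensional space forms}, arXiv:2603.08132.

\bibitem{DT1} K. Drach and K. Tatarko, \emph{Reverse isoperimetric problems under curvature constraints}, arXiv:2303.02294.

\bibitem{DT2} K. Drach and K. Tatarko, \emph{A complete solution to the reverse isoperimetric problem for $\lambda$-convex bodies}, arXiv:2610.40291.

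\bibitem{HT} R. Howard and A. Treibergs, \emph{A reverse isoperimetric inequality, stability and extremal theorems for plane curves with bounded curvature}, Rocky Mountain J. Math. 25 (1995), 635--684.

\bibitem{S} R. Schneider, \emph{Convex bodies: the Brunn--Minkowski theory}, second expanded edition, Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
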